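\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\title{Stale Lipschitz Estimates Stabilize the\\Non-Uniform Stochastic Average Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\norm#1{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
Implementations of the stochastic average gradient (SAG) method for conditional random fields (CRFs) change their sampling probabilities and step-size as they run, and use no importance weights. We ask which changes are safe. We show that an example's Lipschitz estimate may be replaced by any valid value when that example is sampled, at no cost in the order of the convergence rate provided the average estimate stays bounded. In contrast, we give a CRF on which sampling by the exact \emph{current} local Lipschitz constants makes SAG diverge, while the same formula with stale constants converges linearly. We also find two thresholds. If the probabilities of $n$ examples may vary arbitrarily by a factor $1\pm\delta$, the largest safe step-size has order $1/(L(1+n\delta^2))$. If a small step-size may drop at any time, it may safely grow by a factor $e^{r/n}$ per iteration when $r<2$, but not when $r>2$.
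\end{abstract}

\section{Introduction}

Training a conditional random field (CRF)~\citep{lafferty} is expensive because every gradient of every example requires inference in a graphical model. The stochastic average gradient (SAG) method of \citet{leroux} suits this setting. It stores the most recent gradient of each of the $n$ examples, refreshes one of them per iteration, and steps along their average. With uniform sampling and a constant step-size it reaches accuracy $\epsilon$ in $O((n+L/\mu)\log(1/\epsilon))$ iterations~\citep{sag}. Here $\mu$ is the strong-convexity constant and $L$ is the largest of the Lipschitz constants $L_i$ of the individual gradients.

The version of SAG that \citet{crf} found most effective for CRFs is adaptive. It keeps an estimate of each $L_i$, revises the estimate when example $i$ is sampled, and favours examples with large estimates. Even their uniformly sampled version changes its step-size, which is halved when a line-search fails and otherwise grows by $2^{1/n}$ per iteration. They remark that SAG appears not to need importance weights, and that letting the estimates fall is important in practice. Their analysis, however, concerns an importance-weighted method with fixed probabilities and a fixed step-size.

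The estimates in this scheme are stale, since a typical one was computed a full pass earlier. This looks like a concession to cost, and it suggests a question: \emph{would SAG do better if it knew the current local Lipschitz constants, and more generally, when may it change its parameters?}

We show that current constants can make SAG diverge, and that staleness prevents this. Our main convergence result lets the priority of the example just sampled jump arbitrarily. It also tolerates slow growth of the other priorities, small arbitrary perturbations of the probabilities, and slow growth of the step-size. Counterexamples show that the first two tolerances have the optimal order, and that the third has the optimal constant for small step-sizes. In particular, the growth factor $2^{1/n}$ is safe for step-sizes up to $0.65/L$, while $2^{3/n}$ is not safe for any constant multiple of $1/L$.

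\section{Conditional Random Fields}

A CRF with features $F$ assigns to a labeling $y$ of an input $x$ the probability $p(y|x,w)\propto\exp(w^TF(x,y))$. We allow real-valued labels, for which this is a density with respect to the standard Gaussian measure. With $f_i(w)=-\log p(y_i|x_i,w)$, the training problem is
\begin{equation}
\min_w f(w)=\frac1n\sum_{i=1}^n f_i(w)+\frac\lambda2\norm{w}^2 .
\end{equation}
Our convergence result assumes only that each $f_i$ is convex and non-negative with an $L_i$-Lipschitz gradient, that $\lambda\ge0$, and that $f$ is $\mu$-strongly convex with minimizer $w^*$. We write $L=\max_iL_i$ and $\bar L=\frac1n\sum_iL_i$. The \emph{local} Lipschitz constant of example $i$ is $L_i(w)=\norm{\nabla^2f_i(w)}$, the largest eigenvalue of the covariance of its features.

\section{Related Work}

For a fixed distribution and with importance weights, rates depending on $\bar L$ are known for SVRG~\citep{xiao} and SAGA~\citep{crf,gower,qian}. \citet{sag} argue informally for such a rate for SAG. Adaptive distributions have been analyzed for unbiased estimators~\citep{zhao} and for dual coordinate ascent on CRFs~\citep{lepriol}. These analyses use unbiasedness or monotonicity of the dual objective, and SAG has neither.

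One can instead regard the stored gradients as delayed gradients~\citep{vanli,zhu}. This allows any order with bounded delays, but the step-size is divided by the maximum delay, which is at least $n-1$. \citet{dubois} give a negative result for stochastic line-searches in SVRG. The closest precedent for our counterexamples is \citet{banman}, who show that a periodically shifting data distribution can destabilize stochastic gradient descent with momentum through parametric resonance.

Our proofs borrow several ideas. The Lyapunov function combines the mechanical energy used for the heavy-ball method~\citep{attouch} with the lower model of \citet{mairal}. Bregman divergences of stored points also appear in the analysis of SAGA~\citep{saga}. The two instabilities we use, circulatory forces and parametric resonance, are classical in mechanics~\citep{kirillov,landau}.

The table gives numbers of iterations, omitting the factor $\log(1/\epsilon)$.
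\begin{center}
\begin{tabular}{lll}
SAG, uniform sampling & $O(n+L/\mu)$ & (known)\\
SAGA, fixed non-uniform sampling & $O(n+\bar L/\mu)$ & (known)\\
SAG update, any order with delays $O(n)$ & $O(nL/\mu)$ & (known)\\
SAG, estimates revised when sampled & $O(n+\bar L/\mu)$ & (this work)\\
SAG, current local constants & can diverge & (this work)\\
SAG, any rule within $1\pm\delta$ of uniform & $\Theta(n+(1+n\delta^2)L/\mu)$ & (this work)
\end{tabular}
\end{center}

\section{Stochastic Average Gradient}

We start from $w^0$ and $g_i^0=0$, and write $\bar g^t=\frac1n\sum_ig_i^t$. Iteration $t\ge1$ is
\begin{equation}
\label{eq:sag}
w^t=w^{t-1}-\alpha_t(\bar g^{t-1}+\lambda w^{t-1}),\qquad i_t\sim p^t,\qquad
g_i^t=\begin{cases}\nabla f_i(w^t)&\text{if }i=i_t,\\ g_i^{t-1}&\text{otherwise.}\end{cases}
\end{equation}
As in \citet{crf}, the gradient of the regularizer is exact. The original SAG method is the case $\lambda=0$, with any regularizer included in the $f_i$. The step-size $\alpha_t>0$ and the distribution $p^t$ may be any functions of $i_1,\dots,i_{t-1}$, so $p^t$ may depend on $w^t$. We assume $\alpha_t\lambda<1$ and put $\eta_t=\alpha_t/(1-\alpha_t\lambda)$. Thus the usual choice $\alpha_t=1/(L_g+\lambda)$, with $L_g$ an estimate of $L$, corresponds to $\eta_t=1/L_g$.

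A mechanical picture helps to read the results. Regard $-\bar g$ as a velocity. Sampling example $i$ changes it by $-(\nabla f_i(w)-g_i)/n$. On average, then, example $i$ acts as a spring anchored where that example was last sampled, with stiffness proportional to $p_i$. The system has very little friction, of order $1/n$ per iteration. Stiffening a stretched spring adds energy, and doing so repeatedly can overcome the friction. But the spring of the example just sampled is slack, so its stiffness can be changed for free.

\section{Adaptive Non-Uniform Sampling}

We describe a rule through \emph{priorities} $q_i^t\ge1$, which may also be any functions of $i_1,\dots,i_{t-1}$. Given the priorities, we define $\rho_t$, the \emph{perturbations} $\delta_i^t$ and the \emph{gain} $\gamma_t$ by
\begin{equation}
\label{eq:param}
\rho_t=\frac1{\sum_jq_j^t},\qquad p_i^t=(1+\delta_i^t)\rho_tq_i^t,\qquad \eta_t=n\rho_t\gamma_t .
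\end{equation}
For uniform sampling we can take $q_i^t=1$, which gives $\rho_t=1/n$, $\delta_i^t=0$ and $\gamma_t=\eta_t$.

\subsection{Convergence Analysis under Adaptive Sampling}

\begin{proposition}
\label{prop:conv}
Let $\tau,\Gamma>0$ and $r\ge0$ be constants with $s=1-\tau-r/2>0$. Suppose that
\begin{enumerate}\itemsep0pt
\item[(i)] $\gamma_t\le\Gamma$ and $\gamma_tL_i\le\tau q_i^t$ for all $i$ and $t\ge1$,
\item[(ii)] $q_i^t\le e^{s\rho_t/32}q_i^{t-1}$ for all $i\ne i_{t-1}$ and $t\ge2$,
\item[(iii)] $\delta_i^t\ge-1/2$ for all $i$, and $\gamma_t\sum_iL_i(\delta_i^t)^2\le s^2/64$, for $t\ge1$,
\item[(iv)] $\gamma_t\le e^{r\rho_t}\gamma_{t-1}$ for $t\ge2$.
\end{enumerate}
Then with $\theta=\min\{s/(48n\Gamma),\,\mu/2\}$ we have
\[
\E\Big[\big(f(w^t)-f(w^*)\big)\prod_{k=1}^t(1+\theta\eta_k)\Big]\le C_0,
\]
where
\[
C_0=\frac2s\Big[f(w^0)-f(w^*)+\frac1n\sum_iq_i^1f_i(w^0)+\frac{n\gamma_1\lambda^2}2\norm{w^0}^2+\frac{s}{32n\Gamma}\norm{w^0-w^*}^2\Big].
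\]
\end{proposition}

The proof is in Appendix A. Condition (ii) places no restriction on the example just sampled. The following special cases isolate the three kinds of adaptivity.

\begin{corollary}
\label{cor}
In each case below, the stated number of iterations gives $\E f(w^t)-f(w^*)\le\epsilon$.

(a) Maintain estimates $\ell_i\ge L_i$ whose mean satisfies $\bar\ell\le\beta\bar L$, and let $\ell_0$ be their initial mean. Estimates may fall at any time, and the estimate of the example just sampled may also rise. Use
\[
p_i=\frac{\ell_0+\ell_i}{n(\ell_0+\bar\ell)},\qquad \alpha=\frac1{2(\ell_0+\bar\ell)+\lambda}.
\]
Then $O(\beta(n+\bar L/\mu)\log(C_0/\epsilon))$ iterations suffice, however the estimates are chosen.

(b) Let $p^t$ be arbitrary subject to $|np_i^t-1|\le\delta\le1/2$, and let $\eta_t=\min\{1/(2L),\,1/(256n\delta^2\bar L)\}$. Then $O((n+L/\mu+n\delta^2\bar L/\mu)\log(C_0/\epsilon))$ iterations suffice.

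(c) Sample uniformly, and let the step-sizes be arbitrary subject to $\tau/(\beta L)\le\eta_t\le\tau/L$ and $\eta_t\le e^{r/n}\eta_{t-1}$, where $s=1-\tau-r/2>0$. Then $O(\beta(n/s+L/(\tau\mu))\log(C_0/\epsilon))$ iterations suffice.
\end{corollary}

\begin{proof}
For (a) take $q_i=1+\ell_i/\ell_0$, $\gamma_t=\Gamma=1/(2\ell_0)$, $\tau=1/2$ and $r=0$. Since $\bar L\le\ell_0\le\beta\bar L$, we get $\theta\eta_t\ge\min\{1/(96(1+\beta)n),\,\mu/(8\beta\bar L)\}$. For (b) take $q_i=1$, $\Gamma=\eta_t$, $\tau=1/2$ and $r=0$. For (c) take $q_i=1$ and $\Gamma=\tau/L$.
\end{proof}

The rule in (a) starts as the half-uniform mixture of \citet{crf},
\begin{equation}
\label{eq:mix}
p_i=\frac1{2n}+\frac{\ell_i}{2\sum_j\ell_j}.
\end{equation}
It differs by freezing the uniform part of each priority, so that revising one estimate leaves the other priorities unchanged. The estimates in (a) also need not be global bounds for the guarantee of Proposition~\ref{prop:conv} to hold. When no unsampled priority rises and $\delta_i^t=0$, the proof uses $L_i$ only in inequality~\eqref{eq:self}, at the current iterate. Estimates that satisfy that inequality are enough.

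\subsection{Divergence under Adaptive Sampling}

Each part of Corollary~\ref{cor} has a matching counterexample.

\begin{proposition}
\label{prop:div}
There are absolute constants $c,C>0$ such that (a) and (b) hold whenever $n$ is a multiple of $3$, the step-size is a constant $\alpha\le1$, $0<\delta\le10^{-3}$, and $n\alpha\delta^2\ge C$.

(a) There is a CRF with three parameters, $\lambda=1/n$, $L\le8$ and $w^*=0$, and a point $w^0\ne0$, on which SAG with the mixture~\eqref{eq:mix} behaves as follows.
\begin{itemize}\itemsep0pt
\item If $\ell_i=L_i(w^t)$ is the current local constant, then $\E\norm{w^t}$ grows exponentially. Moreover, for each $t>(6/\delta)\sqrt{n/\alpha}$, with probability at least $1-8t\exp(-c\delta\sqrt{n/\alpha})$,
\[
\norm{w^t}\ge\frac1{15}\exp\Big(\frac{\delta t}7\sqrt{\frac\alpha n}\Big)\norm{w^0}.
\]
\item If $\ell_i$ is the local constant at the point where $i$ was last sampled (initially $w^0$), and $\alpha\le1/40$, then $\E f(w^t)-f(w^*)\le C_0(1+\frac1{192n})^{-t}$.
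\end{itemize}

(b) There is a least-squares problem in the plane with $\lambda=0$, $L=2$ and $\mu=1$, and a sequence $p^t$ fixed in advance with $|np_i^t-1|\le\delta$, such that $\norm{\E w^t}$ grows exponentially. For all large $t$ this sequence satisfies $|p_i^t/p_i^{t-1}-1|\le100\delta\sqrt{\alpha/n}$.

(c) Fix $r>2$ and $0<\tau\le1$. Let $f_i(w)=w^2/2$, $\lambda=0$ and $w^0\ne0$, and sample uniformly. Let the step-size have period $N=\lceil n\ln2/r\rceil$, with
\[
\alpha_j=\tfrac\tau2\,2^{(j-1)/N},\qquad j=1,\dots,N,
\]
so that $\alpha_t\le\tau/L$ and $\alpha_t\le e^{r/n}\alpha_{t-1}$. Then for infinitely many $n$, $|\E w^{mN}|$ grows exponentially in $m$.
\end{proposition}

We prove (a) and (b) in Appendix B, and (c) in Appendix C.

In (a), fix $\alpha$ and $\delta$ and let $n$ grow. With current constants, each pass multiplies the error by $e^{\Omega(\sqrt n)}$, and with high probability this continues for $e^{\Omega(\sqrt n)}$ passes. With stale constants and the same step-size, the error bound shrinks by a constant factor per pass.

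Part (b) shows that condition (iii) has the optimal order. Among constant step-sizes at most $1/L$, only those of size $O(1/(L(1+n\delta^2)))$ are safe for all rules within $1\pm\delta$ of uniform. This gives the last row of the table (see the end of Appendix B). For constant $\delta$, the worst-case complexity is that of full gradient descent, so mixing with the uniform distribution is not by itself a safeguard. Taking $\delta=\sqrt{C/(n\alpha)}$ makes the relative change per iteration eventually $O(1/n)$, so condition (ii) has the optimal order too.

Part (c) and Corollary~\ref{cor}(c) locate the threshold for step-size growth at $r=2$. Below it some constant multiple of $1/L$ is safe, and above it none is. The schedule with $\tau=1$ arises naturally. On $f_i(w)=w^2/2$ with $w\neq0$, the line-search of \citet{crf} doubles $L_g$ exactly when $L_g\le1$. If $L_g$ is multiplied by $2^{-1/N}$ after every iteration, it therefore produces this sawtooth.

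\section{Discussion}

The results suggest two design rules for SAG without importance weights. Raise an example's priority only when its gradient is refreshed, and limit the growth of the step-size to a small constant factor per pass. The implementations of \citet{crf} come close to following the first rule in the non-uniform version and the second in the uniform version.

We have not proved that their code converges as written. Its line-search may underestimate $L_i$, its step-sizes exceed ours by a constant factor, and it initially divides by the number of examples seen instead of by $n$. Also, the mixture~\eqref{eq:mix} changes every probability whenever the mean estimate moves, so Proposition~\ref{prop:conv} covers it only when that mean moves slowly enough, as it does in Proposition~\ref{prop:div}(a). For a given $\tau$, the range $2(1-\tau)\le r\le2$ remains open.

The CRF in Proposition~\ref{prop:div}(a) has one real-valued label. This is unavoidable for literal divergence, since finitely many labelings give bounded gradients and hence bounded iterates. However, the loss $u^2$ of that label is the limit of $2K\log\cosh(u/\sqrt K)$, which up to a constant is the loss of $2K$ binary labels. The first two derivatives also converge locally uniformly, so long discrete sequences reproduce the growth over any fixed horizon.

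\appendix

\section*{Appendix A: Proof of Proposition 1}

Let $D_i^t(w)$ be $f_i(w)$ minus its tangent at the last point where $i$ was sampled, up to and including iteration $t$. If $i$ has not been sampled, let $D_i^t=f_i$. In both cases $D_i^t$ is convex and non-negative, and its gradient $\nabla f_i(w)-g_i^t$ is $L_i$-Lipschitz. The model
\[
m^t(w)=f(w)-\frac1n\sum_iD_i^t(w)
\]
is convex, lies below $f$, and has gradient $\bar g^t+\lambda w$. Put $b=(r+s)/2\in[s/2,1]$ and $\nu=s/(16n\Gamma)$. With the conventions $q^0=q^1$ and $\gamma_0=\gamma_1$, define
\begin{align*}
H_t&=\frac{n\gamma_t}2\norm{\nabla m^t(w^t)}^2+\frac1n\sum_iq_i^tD_i^t(w^t),\\
\Phi_t&=H_t+b\,[m^t(w^t)-f(w^*)]+\frac\nu2\norm{w^t-w^*}^2 .
\end{align*}
Since $q_i^t\ge1\ge b$, we have $\Phi_t\ge\frac s2[f(w^t)-f(w^*)]$. Also $\Phi_0\le sC_0/2$. Because $\eta_t$ is determined by $i_1,\dots,i_{t-1}$, it suffices to prove
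\begin{equation}
\label{eq:goal}
(1+\theta\eta_t)\,\E[\Phi_t\mid i_1,\dots,i_{t-1}]\le\Phi_{t-1}.
\end{equation}

From now on we condition on $i_1,\dots,i_{t-1}$, which fixes $w^t$, and drop the index $t$ from $p_i,q_i,\delta_i,\rho,\gamma,\eta$. Write
\begin{gather*}
u=\nabla m^{t-1}(w^t),\qquad D_i=D_i^{t-1}(w^t),\qquad D_i^-=D_i^{t-1}(w^{t-1}),\qquad d_i=\nabla D_i^{t-1}(w^t),\\
X=n\gamma\norm u^2,\qquad Y=\frac1n\sum_iq_i^2D_i,\qquad \Delta=f(w^t)-f(w^*).
\end{gather*}
From~\eqref{eq:sag} we have $u=(1-\alpha_t\lambda)\nabla m^{t-1}(w^{t-1})$ and $w^{t-1}-w^t=\eta u$. From~\eqref{eq:param} we have $\eta\norm u^2=\rho X$. Non-negativity and smoothness of $D_i^{t-1}$ give
\begin{equation}
\label{eq:self}
\norm{d_i}^2\le2L_iD_i .
\end{equation}

\begin{lemma}
\label{lem:energy}
We have
\[
\E H_t\le H_{t-1}+\frac{r\rho}2X-\frac1n\sum_ip_i(q_i-\gamma L_i)D_i+s\rho\Big(\frac X4+\frac Y8\Big).
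\]
\end{lemma}

\begin{proof}
Sampling $i$ gives $\nabla m^t(w^t)=u+d_i/n$, sets $D_i^t(w^t)=0$, and leaves $D_j^t(w^t)=D_j$ for $j\neq i$. Therefore
\[
\E H_t=\frac X2+\gamma\sum_ip_i\langle u,d_i\rangle+\frac\gamma{2n}\sum_ip_i\norm{d_i}^2+\frac1n\sum_iq_i(1-p_i)D_i .
\]
By (iv), $\gamma-\gamma_{t-1}\le r\rho\gamma$, so the first term is at most $\frac{n\gamma_{t-1}}2\norm{\nabla m^{t-1}(w^{t-1})}^2+\frac{r\rho}2X$. For the second, convexity gives $\langle\eta u,d_i\rangle\le D_i^--D_i$, and so
\[
\gamma\sum_ip_i\langle u,d_i\rangle\le\frac1n\sum_iq_i(D_i^--D_i)+R_1,\qquad R_1=\gamma\rho\sum_i\delta_iq_i\langle u,d_i\rangle .
\]
Applying~\eqref{eq:self} to the third term, we obtain
\[
\E H_t\le H_{t-1}+\frac{r\rho}2X-\frac1n\sum_ip_i(q_i-\gamma L_i)D_i+R_1+R_2,\qquad R_2=\frac1n\sum_i(q_i-q_i^{t-1})D_i^- .
\]
By~\eqref{eq:self}, Cauchy--Schwarz and (iii),
\[
R_1\le\rho\Big(2\gamma\sum_iL_i\delta_i^2\Big)^{1/2}\sqrt{XY}\le s\rho\sqrt{XY/32}\le s\rho\Big(\frac X8+\frac Y{16}\Big).
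\]
If $t=1$ then $R_2=0$. Otherwise the term $i=i_{t-1}$ of $R_2$ vanishes whatever its new priority, because $D_{i_{t-1}}^-=0$. For the other terms, (ii) gives $q_i-q_i^{t-1}\le s\rho q_i/32$. Smoothness and~\eqref{eq:self} give
\[
D_i^-\le D_i+\eta\norm u\norm{d_i}+\tfrac12L_i\eta^2\norm u^2\le2D_i+L_i\eta^2\norm u^2 .
\]
By (i), $\frac1n\sum_iq_iL_i\eta^2\norm u^2=X\rho^2\sum_iq_i\gamma L_i\le X\sum_i(\rho q_i)^2\le X$. Hence $R_2\le s\rho(2Y+X)/32$, and adding the bounds on $R_1$ and $R_2$ proves the lemma.
\end{proof}

We now bound the other two terms of $\Phi_t$. Convexity of the model gives $m^{t-1}(w^t)\le m^{t-1}(w^{t-1})-\eta\norm u^2$, and sampling $i$ raises the model at $w^t$ by $D_i/n$. Thus
\begin{equation}
\label{eq:model}
\E\,m^t(w^t)\le m^{t-1}(w^{t-1})-\rho X+\frac1n\sum_ip_iD_i .
\end{equation}
Convexity also gives $\langle u,w^t-w^*\rangle\ge m^{t-1}(w^t)-m^{t-1}(w^*)\ge\Delta-Y$. Since $w^{t-1}=w^t+\eta u$,
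\begin{equation}
\label{eq:dist}
\tfrac12\norm{w^t-w^*}^2\le\tfrac12\norm{w^{t-1}-w^*}^2-\eta(\Delta-Y).
\end{equation}
Add Lemma~\ref{lem:energy}, $b$ times~\eqref{eq:model} and $\nu$ times~\eqref{eq:dist}. The coefficients satisfy
\[
b-\frac r2=\frac s2,\qquad p_i(q_i-\gamma L_i-b)\ge\frac{\rho q_i}2(1-\tau-b)q_i=\frac{s\rho}4q_i^2,\qquad \nu\eta\le\frac{s\rho}{16}.
\]
It follows that
\begin{equation}
\label{eq:drift}
\E\Phi_t-\Phi_{t-1}\le-s\rho\Big(\frac X4+\frac Y{16}\Big)-\nu\eta\Delta\le-\nu\eta\,(X+Y+\Delta).
\end{equation}
Finally, $\frac{n\gamma}2\norm{u+d_i/n}^2\le X+\gamma\norm{d_i}^2/n\le X+2Y$ by~\eqref{eq:self} and (i). Together with strong convexity this gives
\[
\E\Phi_t\le X+3Y+(1+\nu/\mu)\Delta .
\]
As $\theta=\min\{\nu/3,\mu/2\}$, we conclude that $\theta\,\E\Phi_t\le\nu(X+Y+\Delta)$. Substituting this in~\eqref{eq:drift} proves~\eqref{eq:goal}.\qed

\section*{Appendix B: Proof of Parts (a) and (b) of Proposition 2}

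\paragraph{The least-squares problem.}
Identify the plane with $\mathbb C$, write $\iota=\sqrt{-1}$, and let $\langle\cdot,\cdot\rangle$ be the real inner product. Let $\zeta_i$ equal each cube root of unity for a third of the examples, let $a_i^2=\zeta_i$, and put
\[
\phi_i(z)=\langle a_i,z\rangle^2,\qquad\nabla\phi_i(z)=z+\zeta_i\bar z .
\]
These gradients are $2$-Lipschitz, and the mean of the $\phi_i$ is $|z|^2/2$. The $\zeta_i$ and the $\zeta_i^2$ both sum to zero. So for any $|\sigma|\le1$,
\begin{equation}
\label{eq:sigma}
p_i=\frac{1+\delta\re(\bar\zeta_i\sigma)}n\qquad\text{gives}\qquad\sum_ip_i\nabla\phi_i(z)=z+\frac\delta2\sigma\bar z .
\end{equation}
When $\sigma=\iota z^2/|z|^2$, the right side is $(1+\iota\delta/2)z$, which has a component around the origin.

\paragraph{The CRF.}
Let $M\ge1000$ be an absolute constant chosen below. For $j=1,\dots,M$ put $u_j=e^{2\pi\iota j/M}$ and $b_{ij}=4(1+2\delta\re(\bar\zeta_i\iota u_j^2))$. For $w=(z,w_3)\in\mathbb C\times\mathbb R$ define
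\[
f_i(w)=\phi_i(z)+\log\Big(1+\sum_{j=1}^M\sum_{\pm}\exp\big(\langle u_j,z\rangle\pm\sqrt{b_{ij}}\,w_3\big)\Big).
\]
This is the negative log-likelihood of two labels. The first is real, has feature $(\sqrt2\,ya_i,0)$, and is observed at $y=0$. The second has $2M+1$ states and is observed in the state whose feature is zero. We have $f_i\ge0$, $\nabla f_i(0)=0$ and $L_i\le2+1+\max_jb_{ij}\le8$.

Each $f_i$ is even in $w_3$, so iterates started in the plane $w_3=0$ stay there. On this plane $|\nabla f_i-\nabla\phi_i|\le1$. The Hessian there is block diagonal, and its $z$-block has norm at most $3$. Let $P_0(z)$ be the probability of the zero state, which is at most $1/(2M)$ by Jensen's inequality. For $j\ge1$, let $P_j(z)\propto e^{\langle u_j,z\rangle}$ be normalized to sum to one. The remaining entry of the Hessian exceeds $3$, so it is the local constant:
\begin{equation}
\label{eq:local}
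L_i(z,0)=4(1-P_0(z))\big(1+2\delta\re(\bar\zeta_i\sigma(z))\big),\qquad\sigma(z)=\iota\sum_{j=1}^MP_j(z)u_j^2 .
\end{equation}
With current constants, the mixture~\eqref{eq:mix} is therefore exactly~\eqref{eq:sigma} with $\sigma=\sigma(z)$.

Let $\vartheta_j$ be the angle between $u_j$ and $z\neq0$. The entropy of $(P_j)$ is at most $\log M$, so $\sum_jP_j\langle u_j,z\rangle\ge|z|\cos(\pi/M)-\log M$. Using $\sin^2\vartheta\le2(1-\cos\vartheta)$ and Jensen's inequality,
\begin{equation}
\label{eq:angle}
|\sigma(z)\bar z-\iota z|\le2|z|\sum_jP_j|\sin\vartheta_j|\le\frac{2\pi|z|}M+\sqrt{8|z|\log M}.
\end{equation}

\paragraph{Convergence with stale constants.}
Apply Proposition~\ref{prop:conv} on the plane $w_3=0$, where $\mu\ge1$. Take $q_i=1+\ell_i/\bar\ell$, so that $\rho_t=1/(2n)$, $\delta_i^t=0$ and $\gamma_t=\Gamma=2\eta$. Since $\eta\le1/39$, condition (i) holds with $\tau=1/2$, and (iv) holds with $r=0$. By~\eqref{eq:local}, every estimate lies in $[4(1-0.003),4(1+0.003)]$. Revising one therefore changes $\log\bar\ell$ by less than $1/(128n)$, which gives (ii). Since $\eta\ge1/n$, we get $\theta\eta=1/(192n)$, as claimed.

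\paragraph{Divergence with current constants.}
Write $w^t=(z_t,0)$ and $h=\sqrt{\alpha/n}$. Note that $h\le n^{-1/2}$ is small when $C$ is large. Subtracting consecutive steps of~\eqref{eq:sag} gives
\begin{align}
z_{t+1}-2z_t+z_{t-1}&=-h^2\big[\nabla f_{i_t}(z_t)-g_{i_t}^{t-1}+n\lambda(z_t-z_{t-1})\big]\nonumber\\
&=-h^2\big[(1+\iota\delta/2)z_t+e_t+\xi_t\big].\label{eq:osc}
\end{align}
Here $\xi_t$ is $\nabla f_{i_t}(z_t)-g_{i_t}^{t-1}$ minus its conditional mean, and $e_t$ is the remainder. Let $G_t=\frac1n\sum_i|g_i^t|$. We have $|\sum_ip_i^tg_i^{t-1}-\bar g^{t-1}|\le\delta G_{t-1}$, and the average stored gradient is $\bar g^{t-1}=(z_{t-1}-z_t)/\alpha-\lambda z_{t-1}$. With~\eqref{eq:sigma} and $n\lambda\le1\le1/\alpha$, this gives
\begin{equation}
\label{eq:err}
|e_t|\le\frac\delta2|\sigma(z_t)\bar z_t-\iota z_t|+1+\frac2\alpha|z_t-z_{t-1}|+\frac{|z_{t-1}|}n+\delta G_{t-1}.
\end{equation}

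The characteristic roots of the linear part of~\eqref{eq:osc} are $\omega^{\pm1}$, where $\omega=e^{-\iota\psi}$ and $\psi=2\arcsin(\frac h2\sqrt{1+\iota\delta/2})$. The angle $\psi$ is real at $\delta=0$, and its derivative in $\delta$ is $\frac{\iota h}4(1+O(\delta+h^2))$. Hence
\[
\frac{h\delta}5\le\log|\omega|\le\frac{h\delta}3,\qquad|\omega-\omega^{-1}|\ge h,\qquad|\omega^{\pm1}-1|\le2h .
\]
Let $T=\lceil1/\log|\omega|\rceil$, so that $T\le6/(h\delta)$ and $e\le|\omega|^T\le2.8$. Define $A_t$ and $B_t$ by $z_t=A_t+B_t$ and $z_{t-1}=\omega^{-1}A_t+\omega B_t$. Then~\eqref{eq:osc} becomes
\[
A_{t+1}=\omega(A_t+\chi_t),\qquad B_{t+1}=\omega^{-1}(B_t-\chi_t),\qquad\chi_t=-\frac{h^2(e_t+\xi_t)}{\omega-\omega^{-1}} .
\]
For an absolute constant $C_1\ge1$, call time $t$ \emph{good} if $S=|A_t|$ satisfies
\[
S\ge C_1/\delta,\qquad|B_t|\le2S,\qquad\max_i|g_i^{t-1}|\le11S,\qquad G_{t-1}\le11ST/n .
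\]

\begin{lemma}
\label{lem:block}
For suitable $M$, $C_1$, $C$ and $c$, if time $t$ is good then the following hold with conditional probability at least $1-8e^{-c\delta/h}\ge0.8$. Time $t+T$ is good, $|A_{t+T}|\ge2.5S$, and $|B_{t+T}|\le|A_{t+T}|/3$. If also $|B_t|\le S/3$, then $|z_k|\ge S/2$ for $t\le k\le t+T$.
\end{lemma}

\begin{proof}
For $t\le k\le t+T$ we have $A_k=\omega^{k-t}(A_t+U_k)$ and $B_k=\omega^{t-k}(B_t-V_k)$, where
\[
U_k=\sum_{l=t}^{k-1}\omega^{t-l}\chi_l,\qquad V_k=\sum_{l=t}^{k-1}\omega^{l-t}\chi_l .
\]
Stop at the first $k$ with $|U_k|>S/20$ or $|V_k|>S/20$. Before that time $|A_k|+|B_k|\le5S$, so
\[
|z_k|\le5S,\qquad|z_k-z_{k-1}|\le10hS,\qquad|z_{k-1}|\le6S .
\]
All gradients at these points have norm at most $11S$. Hence so do all stored gradients, $G_{k-1}\le22ST/n$, and $|\xi_k|\le44S$. Using $h/\alpha=1/(nh)=1/\sqrt{n\alpha}$, inequalities~\eqref{eq:angle} and~\eqref{eq:err} give
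\[
|e_k|\le\frac\delta2\Big(\frac{10\pi S}M+\sqrt{40S\log M}\Big)+1+\frac{160S}{\sqrt{n\alpha}}\le10^{-3}\delta S,
\]
on choosing $M$, then $C_1$, then $C$ large enough. The terms $e_l$ thus contribute at most $2.8hT\cdot10^{-3}\delta S<S/40$ to each stopped sum.

The terms $\xi_l$ contribute martingales with at most $T$ increments, each bounded by $124hS$. Apply the maximal Azuma--Hoeffding inequality to their real and imaginary parts, and use $Th^2\le6h/\delta$. Both martingales stay below $S/40$ in modulus except with probability $8e^{-c\delta/h}$. This is at most $0.2$ for large $C$, since $\delta/h\ge\delta\sqrt{n\alpha}\ge\sqrt C$.

On this event we never stop. Then $|A_{t+T}|\ge0.95eS\ge2.5S$ and $|B_{t+T}|\le2.05S/e\le|A_{t+T}|/3$. Also $G_{t+T-1}\le22ST/n\le11|A_{t+T}|T/n$, so time $t+T$ is good. If $|B_t|\le S/3$, then $|z_k|\ge(0.95-1/3-0.05)S\ge S/2$.
\end{proof}

Initially the table is zero and $z_1=(1-\alpha\lambda)z_0$ with $\alpha\lambda\le h^2$. So $A_1=(\omega z_1-z_0)/(\omega-\omega^{-1})$ and $B_1=z_1-A_1$ both equal $(\frac12+O(h))z_0$. If $|z_0|\ge3C_1/\delta$, time $1$ is good and $|A_1|\ge|z_0|/3$.

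Given $t>T$, apply Lemma~\ref{lem:block} to $m=\lceil t/T\rceil\ge2$ consecutive blocks. If all succeed, then
\[
|z_t|\ge\frac{2.5^m}{15}|z_0|\ge\frac{e^{h\delta t/7}}{15}|z_0| .
\]
This has probability at least $1-8te^{-c\delta/h}$. It also has probability at least $0.8^m$, so $\E|z_t|\ge2^m|z_0|/15$. This proves (a).

\paragraph{A schedule fixed in advance.}
For (b) take $f_i=\phi_i$ and $\lambda=0$. Define $p^t$ by~\eqref{eq:sigma} with $\sigma_t=\iota(\E z_t)^2/|\E z_t|^2$, or $\sigma_t=0$ if $\E z_t=0$. Since $\E z_t$ depends only on $p^1,\dots,p^{t-1}$, this defines a deterministic sequence. The gradients are linear over the reals, so
\[
\E g_i^t=(1-p_i^t)\,\E g_i^{t-1}+p_i^t\nabla\phi_i(\E z_t).
\]
The means therefore satisfy~\eqref{eq:osc} with $\xi_t=0$, and~\eqref{eq:err} without its first two terms. The displayed recursion preserves the bound $11S$ on $\max_i|\E g_i|$, and raises $\frac1n\sum_i|\E g_i|$ by at most $11S/n$ per iteration. These are the only properties of the table used in Lemma~\ref{lem:block}. Its proof thus applies to the means, with no failure event, and $|\E z_t|$ grows exponentially.

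After the first block, $|\sigma_t-\sigma_{t-1}|\le4|\E z_t-\E z_{t-1}|/|\E z_t|\le80h$. Hence $|p_i^t/p_i^{t-1}-1|\le100\delta h$.\qed

\paragraph{The lower bound in the table.}
Let $L/\mu\ge2$, $\lambda=0$, and let $n$ be a multiple of $3$. Consider a constant step-size $\alpha\le1/L$ that is safe for all rules within $1\pm\delta$ of uniform. Rescaling (b), with $\min\{\delta,10^{-3}\}$ in place of $\delta$, shows that $\alpha=O(1/(L(1+n\delta^2)))$.

Now run this step-size on $f_i(w)=\mu w^2/2$ with uniform sampling. The recursion for the means has characteristic polynomial $(x-1)(x-1+1/n)+\alpha\mu x/n$, and the initial state is not an eigenvector. The product of the roots is $1-1/n$. If $\alpha\mu\le1/(4n)$, the polynomial also changes sign on $[1-2\alpha\mu,1]$. So some root has modulus at least $1-4\min\{1/n,\alpha\mu\}$. Asymptotically, each constant-factor reduction in the error therefore takes $\Omega(n+(1+n\delta^2)L/\mu)$ iterations.

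\section*{Appendix C: Proof of Part (c) of Proposition 2}

All $O(\cdot)$ terms here are for fixed $r$ and $\tau$ as $n\to\infty$. The means $\omega_t=\E w^t$ and $v_t=\E\bar g^t$ satisfy
\[
\omega_t=\omega_{t-1}-\alpha_tv_{t-1},\qquad v_t=(1-1/n)v_{t-1}+\omega_t/n .
\]
We compute the linear map given by one period. For $1\le j\le N+1$ put $a_j=\frac\tau22^{(j-1)/N}$ and $h_j=\sqrt{a_j/n}$, and encode the state before step $j$ as
\[
x_j=\omega_{j-1}+\iota\sqrt{na_j}\,v_{j-1}.
\]
Since $\sqrt{a_{j+1}/a_j}=1+r/(2n)+O(n^{-2})$, substitution gives, for $j\le N$,
\[
x_{j+1}=c_jx_j+\frac{k_j}{2n}\bar x_j+O(n^{-3/2})|x_j|,\qquad k_j=1+a_j-\frac r2,\qquad c_j=1+\iota h_j-\frac{k_j}{2n}.
\]
To remove the conjugate term, set $y_j=x_j+\beta_j\bar x_j$ with $\beta_j=k_j/(4\iota nh_j)$. We have $\beta_j=O(n^{-1/2})$, $\beta_{j+1}-\beta_j=O(n^{-3/2})$ and $\beta_j(c_j-\bar c_j)=k_j/(2n)$. It follows that
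\[
y_{j+1}=c_jy_j+O(n^{-3/2})|y_j| .
\]
Next, $|c_j|^2=1+(r/2-1)/n+O(n^{-2})$ and $\arg c_j=h_j+O(n^{-3/2})$. A Riemann sum gives $\sum_{j\le N}h_j=\kappa\sqrt n+O(n^{-1/2})$ for a constant $\kappa>0$. Multiplying the $N=n\ln2/r+O(1)$ factors, we get
\[
x_{N+1}=\Lambda e^{\iota\kappa\sqrt n}x_1+O(n^{-1/2})|x_1|,\qquad\Lambda=2^{1/4-1/(2r)} .
\]
Note that $\Lambda>1$ precisely because $r>2$. The next period starts with step-size $a_1=a_{N+1}/2$, so re-encoding the state divides its imaginary part by $\sqrt2$.

The sequence $\kappa\sqrt n$ tends to infinity with increments $O(n^{-1/2})$. For infinitely many $n$ it is therefore within $O(n^{-1/2})$ of a multiple of $2\pi$. For these $n$, one period acts on the real and imaginary parts of $x_1$ by the matrix
\[
\Lambda\begin{pmatrix}1&0\\0&1/\sqrt2\end{pmatrix}+O(n^{-1/2}).
\]
For large $n$ this matrix preserves the cone $|\operatorname{Im}x|\le|\re x|$, and on that cone it multiplies $|\re x|$ by at least $(1+\Lambda)/2>1$. The initial state $x_1=w^0$ lies in the cone, so $|\E w^{mN}|\ge((1+\Lambda)/2)^m|w^0|$.\qed

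\end{document}
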